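# CAPP: Certifying Catalyst for High-Confidence Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The RECAPP method of Carmon, Jambulapati, Jin and Sidford minimizes a convex function to expected error $\epsilon$ with $O(T)$ expected calls to a constant-accuracy proximal oracle, where $T=\sqrt{\lambda R^2/\epsilon}$. Known ways to make it succeed with probability $1-\delta$ multiply this count by $\log(1/\delta)$. We remove that factor without strengthening the oracle. For every integer $j\ge1$, our method succeeds with probability $1-\delta$ within a deterministic budget of $2^{O(j)}T+O(T^{1/j}\log(1/\delta))$ calls. Thus, for any fixed $\eta>0$, $O(T)$ calls give failure probability $\exp(-T^{1-\eta})$. A lower bound shows that our complexity is optimal whenever $\log(1/\delta)\le T^{1-\eta}$ or $\log(1/\delta)\ge T^{1+\eta}$. The same budget also yields an $\epsilon/R$-stationary point of the Moreau envelope, which gives a duality-gap guarantee for max-structured problems.

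## 1 Introduction

Many fast algorithms for minimizing a convex function $F:\mathcal X\to\mathbb R$ consist of an accelerated outer loop and an inner solver that approximates

$$P_\lambda(s)=\arg\min_{x\in\mathcal X}\Big\{F(x)+\frac\lambda2\|x-s\|^2\Big\}.$$

Starting within distance $R$ of a minimizer, $O(T)$ exact evaluations of $P_\lambda$ give error $\epsilon$, where $T=\sqrt{\lambda R^2/\epsilon}$ [10]. APPA and Catalyst [9, 15] allow inexact evaluations at the price of a logarithmic factor. Carmon, Jambulapati, Jin and Sidford [4] removed this factor. Their main theorem needs only $O(T)$ expected calls to ApproxProx, an oracle with constant relative error in expectation.

That theorem controls the mean error only, and asking for high probability brings the logarithm back. Markov's inequality, applied to a regularized and restarted run, gives failure probability $\delta$ after $O(T\log(1/\delta))$ calls. Taking the best of several runs costs the same and requires function values. For $\delta=1/T$, both are as expensive as Catalyst. The obstacle is that oracle errors may be heavy-tailed and a single bad answer can spoil the momentum. Protecting every step against this costs $\log(1/\delta)$ calls per step.

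We show that most steps need no such protection. Our Certified Accelerated Proximal Point method (CAPP) uses the oracle of [4] and strengthens Theorem 1 of that paper in three ways.

1. **Confidence.** For every fixed $\eta>0$, it reaches failure probability $\exp(-T^{1-\eta})$ with $O(T)$ calls. No method with $O(T)$ calls can do better than $\exp(-O(T))$.
2. **Stationarity.** It finds a point where the Moreau envelope has gradient norm at most $\epsilon/R$. Function error $\epsilon$ alone gives a bound about $T$ times larger.
3. **Budget.** The number of calls is bounded on every run, and the expected-error guarantee is retained.

| Method | ApproxProx calls for success probability $1-\delta$ |
|---|---|
| Catalyst [9, 15] with a union bound | $O(T\log(T/\delta))$ |
| RECAPP [4] with restarts or repetition | $O(T\log(1/\delta))$ |
| CAPP, any $j\ge1$ (Theorem 1) | $2^{O(j)}T+O(T^{1/j}\log(1/\delta))$ |
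| Lower bound (Theorem 2) | $\Omega(T+\log(1/\delta))$ |

**Table 1.** Complexity given a warm start with expected error at most $\lambda R^2$.

**Technical overview.** Repeating the oracle $k$ times at one center $w$ reveals $P_\lambda(w)$, and hence a subgradient of $F$, with error probability $2^{-\Omega(k)}$. One subgradient suffices to check a solution of a proximal problem with a much smaller parameter $\sigma$, however long that solution took to find. We call such a center a *witness*.

We show that $O(M)$ witnesses at parameter $M^2\sigma$ produce one at parameter $\sigma$. We stack $j$ such reductions with $M\approx T^{1/j}$ and use RECAPP at the bottom. Each witness is tested and recomputed if rejected. Higher levels have fewer witnesses and can afford longer tests. An exponential-moment argument shows that the running time has an exponential tail at scale $O(M)$, regardless of the depth.

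## 2 Additional Related Work

**Catalyst without logarithms.** RECAPP builds on the multilevel Monte Carlo estimator of Asi et al. [2]. Lan and Li [12] also obtain a Catalyst scheme without the logarithmic factor. Their inner solver must satisfy an inequality against every comparison point, which ApproxProx does not provide.

**Boosting confidence.** ProxBoost [6] and its successors [3, 14] combine proximal steps with robust aggregation. Carmon et al. [5] boost a primal solver by comparing function values. These procedures repeat a solver about $\log(1/\delta)$ times. To our knowledge, $O(T\log(1/\delta))$ is the best bound that published techniques give for ApproxProx.

**Relative residuals and regularization.** Witnesses satisfy a variant of the Monteiro–Svaiter condition [16], and Lemma 3 adapts their analysis. Lemma 2 is a form of recursive, or accumulative, regularization [1, 13]. Kovalev and Gasnikov [11] use operator-norm reduction to meet a relative error criterion. Closest to our Proposition 1, Podlipnova et al. [17] nest accelerated proximal steps and use accumulative regularization to reach checkable residuals in saddle-point problems. Our contribution is to use such a recursion to amplify confidence when the checks themselves rely on an unreliable oracle.

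**Computing with noise.** Checking and redoing work, in place of repeating every step, is a classical idea in noisy search [8] and interactive coding [18].

**Paper organization.** Section 3 fixes notation and Section 4 presents the method and its guarantees. Sections 5 and 6 give applications, and Section 7 discusses limitations. The main proofs are in the appendices.

## 3 Preliminaries

**General notation.** The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, possibly unbounded, and we can project onto it. The function $F$ is convex and differentiable, with minimizer $x^\star$ over $\mathcal X$ and minimum $F^\star$. Norms are Euclidean. We write

$$F_c^\sigma(x)=F(x)+\tfrac\sigma2\|x-c\|^2,\qquad P_\sigma(c)=\arg\min_{\mathcal X}F_c^\sigma,\qquad \operatorname{gap}_s(x)=F_s^\lambda(x)-\min_{\mathcal X}F_s^\lambda .$$

In the analysis, $|x|$ abbreviates $\|x-x^\star\|$. Proximal maps are nonexpansive and fix $x^\star$, so $|P_\sigma(c)|\le|c|$.

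For $w\in\mathcal X$, let $p_w=P_\lambda(w)$ and $g_w=\lambda(w-p_w)$. The vector $g_w$ is the gradient of the Moreau envelope at $w$. It is also a subgradient at $p_w$ of $F$ restricted to $\mathcal X$.

**The oracle.** We access $F$ only through the following procedure. Each call uses fresh randomness.

**Definition 1** (ApproxProx [4]). Given $s,x_{\rm init},x_{\rm prev}\in\mathcal X$, the oracle returns $x\in\mathcal X$ with

$$\mathbb E\operatorname{gap}_s(x)\le\frac18\Big(\frac\lambda2\|x_{\rm init}-p_s\|^2+V^F_{p_s}(x_{\rm prev})\Big),$$

where $V^F_u(y)=F(y)-F(u)-\langle\nabla F(u),y-u\rangle$.

To *refine $y$ at $s$* is to replace $y$ by the output for $x_{\rm init}=x_{\rm prev}=y$. By optimality of $p_s$, the expression in parentheses is then at most $\operatorname{gap}_s(y)$. Hence $k$ refinements give a point $y'$ with

$$\mathbb E\operatorname{gap}_s(y')\le8^{-k}\operatorname{gap}_s(y).\tag{1}$$

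We use the following guarantee for RECAPP.

**Fact 1** ([4, Propositions 1 and 3, and the proof of Theorem 1]). *Let $H$ be convex and differentiable with minimizer $u$ over $\mathcal X$. Suppose ApproxProx is available for $H$ with parameter $\nu$. Then $I$ iterations of RECAPP started at $y$ make $O(I)$ calls in expectation and return $y'\in\mathcal X$ with*

$$\mathbb E H(y')-H(u)\le\frac4{I^2}\Big(H(y)-H(u)+\frac\nu2\|y-u\|^2\Big).$$

## 4 Framework

We are given a possibly random $x_0\in\mathcal X$ with $|x_0|\le R$ and $\mathbb EF(x_0)-F^\star\le\Delta$. The warm start of [4] corresponds to $\Delta=\lambda R^2$. We assume $0<\epsilon\le\lambda R^2$ and $0<\delta\le1/4$.

### 4.1 Methods and Key Definitions

A *query* is a pair $(c,z)\in\mathcal X^2$, consisting of a center and a guess for its proximal point. For $0<\sigma\le\lambda$, define the residual

$$\rho_{\sigma,c}(w)=\|g_w/\sigma+p_w-c\|.$$

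**Definition 2** (Witnesses and answers). A point $w\in\mathcal X$ is a *$(\sigma,\xi)$-witness* for $(c,z)$ if

$$\rho_{\sigma,c}(w)\le\tfrac12\|p_w-z\|+\xi .$$

A pair $(w,y)\in\mathcal X^2$ is a *$(\sigma,\xi)$-answer* if, in addition, $\|y-p_w\|\le\sigma\xi/\lambda$.

The center $c$ is always a $(\lambda,0)$-witness. The next result lets us decrease the parameter.

**Proposition 1** (Reduce). *Let $M=2^m\ge2$ and $M^2\sigma\le\lambda$. Suppose $|c|,|z|\le B$ and $2^{13}M^5\xi\le B$. There is a deterministic procedure, Reduce, that asks at most $256M$ queries and has no other access to $F$, with the following properties.*

1. *As long as all replies are $(M^2\sigma,\xi)$-answers, both points of the next query lie within $10MB$ of $x^\star$.*
2. *If all replies are such answers, it returns a $(\sigma,2^{13}M^5\xi)$-witness for $(c,z)$.*

**Parameters.** Fix a depth $j\ge1$. Let $M$ be the least power of two with $M^{2j}\ge128T^2$. For $0\le i\le j$, set

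$$\sigma_i=\lambda M^{-2i},\qquad \xi_i=\tfrac R2\,(2^{14}M^5)^{i-j},\qquad B_i=R\,(21M)^{j-i}.$$

A query is *$i$-admissible* if both of its points lie within $B_i$ of $x_0$. Also set

$$D=31B_0,\qquad \zeta=\frac{\sigma_j\xi_0}{4\lambda},\qquad \Lambda=\Big\lceil\log_2\frac{2D}\zeta\Big\rceil,\qquad \ell=\Big\lceil\log_2\frac4\delta\Big\rceil .$$

Then $2\le M\le24T^{1/j}$, $M^j\le12\cdot2^jT$ and $\Lambda=O(j\log M)$.

**The anchor.** All tests start from one point $\bar x$, obtained by refining $x_0$ at $x_0$ a total of $\ell+\lceil\log_2(2+2\Delta/(\lambda R^2))\rceil$ times. By (1), $\mathbb E\operatorname{gap}_{x_0}(\bar x)\le2^{-\ell}\lambda R^2/2$. Call $\bar x$ *good* if $\operatorname{gap}_{x_0}(\bar x)\le\lambda R^2/2$. This fails with probability at most $2^{-\ell}$. Whenever $\|w-x_0\|\le D$,

$$\operatorname{gap}_w(\bar x)\le2\big(F^\lambda_{x_0}(\bar x)-F^\star\big)+\lambda D^2\le2\operatorname{gap}_{x_0}(\bar x)+\lambda R^2+\lambda D^2 .\tag{2}$$

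The right side is at most $2\lambda D^2$ when $\bar x$ is good. Its unconditional expectation is also at most $2\lambda D^2$.

**Proposition 2** (RECAPP finds witnesses). *There are an absolute constant $C_1$ and a procedure making at most $C_1(M+\Lambda)$ calls with the following property. Given a good anchor and a $1$-admissible query, it returns a $(\sigma_1,\xi_1)$-witness with probability at least $1-2^{-7}$.*

**The recursion.** Put $\beta=1/(C_0M)$ with $C_0=\max\{3072,2C_1\}$. The lowest level depends on $\Lambda$.

- If $\Lambda\le M$, it is level 1. We take $\mathrm{Solve}_1$ from Proposition 2 and set $K_1=6$.
- If $\Lambda>M$, it is level 0. We take $\mathrm{Solve}_0(c,z)=c$ and set $K_0=6+\lceil4\beta\Lambda\rceil$.

Above the lowest level, $K_{i+1}=1024MK_i$. In both cases $K_i\ge\max\{6,4\beta\Lambda\}$ at every level in use.

> **Algorithm 1: $\mathrm{Certify}_i(c,z,k)$.** Repeat the following attempt until it accepts.
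>
> 1. Let $w=\mathrm{Solve}_i(c,z)$. Reject if $\|w-x_0\|>D$.
> 2. Define $\psi(y)=\|\frac\lambda{\sigma_i}(w-y)+y-c\|-\frac12\|y-z\|$.
> 3. Obtain $y_0$ by refining $\bar x$ at $w$ a total of $\Lambda+K_i$ times.
> 4. For $t=0,\dots,k$: reject if $\psi(y_t)>(2-\frac342^{-t})\xi_i$. Otherwise, if $t<k$, refine $y_t$ at $w$ to get $y_{t+1}$.
> 5. Accept and return $(w,y_k)$.

> **Algorithm 2: $\mathrm{Solve}_{i+1}(c,z)$.** Run Reduce with $\sigma=\sigma_{i+1}$ and return its output. Reply to each query $(c',z')$ with $\mathrm{Certify}_i(c',z',6K_{i+1})$. If a query is not $i$-admissible, stop and return $x_0$.

> **Algorithm 3: CAPP.**
>
> 1. Compute the anchor $\bar x$.
> 2. Run $\mathrm{Certify}_j(x_0,x_0,2\ell)$ to get $w$, allowing at most $(2K_j+\ell)/\beta+2\ell$ calls.
> 3. If the allowance is exceeded or $\|w-x_0\|>16R$, set $w=x_0$.
> 4. Obtain $x$ by refining $\bar x$ at $w$ a total of $\Lambda+\ell$ times. Return $(w,x)$.

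The threshold in Algorithm 1 rises with $t$. This makes late rejection unlikely even for a candidate on the boundary of the witness condition.

### 4.2 Complexity Bounds

**Theorem 1** (CAPP complexity bound). *For every integer $j\ge1$, CAPP always makes at most*

$$2^{O(j)}\,T+O\Big(T^{1/j}\log\frac1\delta+\log\Big(2+\frac\Delta{\lambda R^2}\Big)\Big)$$

*calls to ApproxProx, where $T=\sqrt{\lambda R^2/\epsilon}$ and all constants are absolute. With probability at least $1-\delta$, its output satisfies*

$$F(x)-F^\star\le\epsilon,\qquad\|g_w\|\le\frac\epsilon R,\qquad\operatorname{gap}_w(x)\le\frac{\epsilon^2}{2\lambda R^2}.$$

*Moreover, $\mathbb EF(x)-F^\star\le\epsilon+145\,\delta\lambda R^2$.*

Taking $j=2$, $\Delta=\lambda R^2$ and $\delta=1/(145T^2)$ gives expected error $2\epsilon$ with $O(T)$ calls on every run. So Theorem 1 contains the guarantee of [4, Theorem 1].

*Proof sketch.* Weight each execution by $2^{\beta\mathcal N}$, where $\mathcal N$ is its number of calls. We show by induction that executions of $\mathrm{Solve}_i$ have total weight at most $2^{K_i}$, and that failed executions have weight at most $2^{-K_i}$.

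*Step 1: Retrying is cheap.* A rejected attempt has weight at most $1/2$. Allowing unlimited retries therefore at most doubles the weight.

*Step 2: Long tests are affordable.* A test of length $k$ multiplies the weight by about $2^{\beta k}$ and suppresses false acceptance by $2^{-k/2}$. A level contains $O(M)$ accepted tests, so the suppression dominates when $\beta$ is a small multiple of $1/M$. The same $\beta$ works at all levels, and Markov's inequality gives the budget. Appendix A has the details.

**Theorem 2** (Lower bound). *Let $\epsilon\le\lambda R^2/20$, $\delta\le1/4$ and $\Delta=\lambda R^2$. Suppose a randomized method accesses $F$ through at most $N$ calls to ApproxProx. Suppose it achieves $F(x)-F^\star\le\epsilon$ with probability at least $1-\delta$ for every dimension, instance and valid oracle. Then $N=\Omega(T+\log(1/\delta))$.*

**Corollary 1** (Optimal complexity). *Fix $\eta\in(0,1)$. In the setting of Theorem 2, the optimal number of calls is $\Theta_\eta(T+\log(1/\delta))$ whenever $\log(1/\delta)\le T^{1-\eta}$ or $\log(1/\delta)\ge T^{1+\eta}$. For every $\delta$, it is at most $2^{O(\sqrt{\log T})}(T+\log(1/\delta))$.*

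*Proof.* For the first range take $j=\lceil1/\eta\rceil$. For the second take $j=\lceil c\eta\log T\rceil$ with a small absolute constant $c$, so that $2^{O(j)}=O(T^\eta)$ and $T^{1/j}=O_\eta(1)$. For the last claim take $j=\lceil\sqrt{\log T}\rceil$. ∎

**Strongly convex functions.** Suppose $F$ is $\gamma$-strongly convex with $\gamma\le\lambda$, and $F(x_0)-F^\star\le\Delta$. Theorem 1 with $R^2=2\Delta/\gamma$ halves this error bound and has $T=2\sqrt{\lambda/\gamma}$. Use $S=\lceil\log_2(\Delta/\epsilon)\rceil$ such rounds and a union bound. For fixed $\eta$, this gives error $\epsilon$ with probability $1-\delta$ in $O(S\sqrt{\lambda/\gamma})$ calls, provided $\log(S/\delta)\le(\lambda/\gamma)^{(1-\eta)/2}$.

## 5 Finite-sum Minimization

Existing implementations of ApproxProx can be used unchanged. Let $F=\frac1n\sum_{i=1}^nf_i$, with each $f_i$ convex and $L$-smooth on $\mathbb R^d$, and let $\mathcal X$ have diameter $R$. For $\lambda=L/n$, Corollaries 1 and 2 of [4] implement ApproxProx with $O(n)$ component gradients and achieve $\Delta=\lambda R^2$ with $O(n\log\log n)$ component gradients.

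**Corollary 2** (CAPP for finite sums). *For fixed $\eta>0$, CAPP finds an $\epsilon$-minimizer with probability at least $1-\delta$ using*

$$O\Big(n\log\log n+\sqrt{nLR^2/\epsilon}+n\log^{1+\eta}(1/\delta)\Big)$$

*component gradients.*

*Proof.* Apply Theorem 1 with accuracy $\min\{\epsilon,\lambda R^2\}$ and $j=1+\lceil1/\eta\rceil$. Young's inequality gives $T^{1/j}\ell\le T+\ell^{j/(j-1)}$. ∎

## 6 Max-structured Minimization

Let $F(x)=\max_{y\in\mathcal Y}f(x,y)$, where $f$ is $L$-smooth, convex in $x$ and $\mu$-strongly concave in $y$. Let $\mathcal X$ have diameter $R$. For $\lambda=\mu$, Lemma 1 of [4] implements ApproxProx with $O(L/\mu)$ gradients of $f$ and one best response $\arg\max_yf(x,y)$.

The introduction of [4] notes that its framework does not remove the logarithmic factor for the dual problem. The stationarity guarantee of Theorem 1 does so, in the best-response model of [4, Theorem 3].

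**Corollary 3** (Duality gap). *Fix $\eta>0$, let $\epsilon\le\mu R^2$, and put $T=\sqrt{\mu R^2/\epsilon}$. With*

$$N=O\Big(T+T^\eta\log\frac1\delta+\log\frac L\mu+\log\Big(2+\frac\Delta{\mu R^2}\Big)\Big)$$

*best responses and $O(NL/\mu)$ gradients, one can find $(x,y)$ such that, with probability at least $1-\delta$,*

$$\max_{y'\in\mathcal Y}f(x,y')-\min_{x'\in\mathcal X}f(x',y)\le3\epsilon .$$

*The leading gradient term is $O(LR/\sqrt{\mu\epsilon})$.*

*Proof.* The gradient of $F$ is $L_F$-Lipschitz with $L_F=2L^2/\mu$. Run CAPP with $\delta/2$, and refine $x$ at $w$ another $O(\log(L/(\mu\delta)))$ times. By (1) and Markov's inequality, with probability at least $1-\delta$,

$$\|g_w\|\le\epsilon/R\qquad\text{and}\qquad\operatorname{gap}_w(x)\le\mu\epsilon^2/(2L_F^2R^2).$$

It follows that $\|x-p_w\|\le\epsilon/(L_FR)$ and $F(x)-F(p_w)\le\|g_w\|^2/(2\mu)+\operatorname{gap}_w(x)\le\epsilon$.

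Let $y$ be the best response to $x$, so $\nabla F(x)=\nabla_xf(x,y)$. For $x'\in\mathcal X$, convexity and the optimality of $p_w$ give

$$\begin{aligned}F(x)-f(x',y)&\le\langle\nabla F(x),x-x'\rangle\le\epsilon+\langle\nabla F(p_w),x-x'\rangle\\&\le\epsilon+F(x)-F(p_w)+\langle g_w,p_w-x'\rangle\le3\epsilon.\qquad∎\end{aligned}$$

## 7 Discussion

An oracle that is accurate only on average supports the optimal accelerated rate with nearly exponential confidence. Our bounds do not match when $\log(1/\delta)=T^{1\pm o(1)}$, where a factor of up to $2^{O(\sqrt{\log T})}$ remains. The constants are large, and we make no claim about practical performance. CAPP is still randomized. Finally, Theorem 2 concerns black-box access only, so methods that exploit problem structure may improve on the applications.

## A Proof of Theorem 1

All subgradients below are relative to $\mathcal X$.

### A.1 Witnesses and regularization

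Let $u=P_\sigma(c)$. Monotonicity of subgradients gives $\langle g_w-\sigma(c-u),p_w-u\rangle\ge0$. Equivalently, $\langle g_w/\sigma+p_w-c,\,p_w-u\rangle\ge\|p_w-u\|^2$. Hence

$$\|p_w-P_\sigma(c)\|\le\rho_{\sigma,c}(w).\tag{3}$$

**Lemma 1** (Properties of witnesses). *Let $e=\|z-P_\sigma(c)\|$ and $\rho=\rho_{\sigma,c}(w)$.*

*(a) If $\rho\le(e+3\xi)/4$, then $w$ is a $(\sigma,\xi)$-witness for $(c,z)$.*

*(b) Every such witness has $\rho\le e+2\xi$.*

*(c) If $|c|,|z|,\xi\le B$, every such witness has $|p_w|\le5B$, $\|g_w\|\le10\sigma B$ and $|w|\le15B$.*

*Proof.* By (3), $e$ and $\|p_w-z\|$ differ by at most $\rho$. In (a) this gives $\rho\le\frac13\|p_w-z\|+\xi$. In (b) it gives $\rho\le\frac12(e+\rho)+\xi$.

In (c) we have $e\le2B$, so $\rho\le4B$ and $|p_w|\le5B$. Then $\|g_w\|/\sigma\le\rho+\|p_w-c\|\le10B$. The last bound follows from $w=p_w+g_w/\lambda$ and $\sigma\le\lambda$. ∎

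Given a query $(c,z)$ and points $z_1,\dots,z_m\in\mathcal X$, set $c_0=c$, $z_0=z$ and

$$\mu_r=4^r\sigma,\qquad c_r=\frac{c_{r-1}+3z_r}4,\qquad H_r=F_{c_r}^{\mu_r},\qquad u_r=P_{\mu_r}(c_r).$$

Let $e_0=\|z-u_0\|$ and $e_r=\|z_r-u_{r-1}\|$ for $r\ge1$.

**Lemma 2** (Accumulated regularization). *For $1\le r\le m$ and every $w\in\mathcal X$:*

*(a) $\|z_r-u_r\|^2+\|u_r-u_{r-1}\|^2\le e_r^2$.*

*(b) $H_r(z_r)-H_r(u_r)\le H_{r-1}(z_r)-H_{r-1}(u_{r-1})$.*

*(c) $\rho_{\sigma,c}(w)\le7^m\rho_{\mu_m,c_m}(w)+3\sum_{r=1}^m7^{r-1}e_r$.*

*Proof.* Up to an additive constant, $H_r=H_{r-1}+\frac{3\mu_{r-1}}2\|\cdot-z_r\|^2$. The added term is nonnegative and vanishes at $z_r$, which proves (b).

Also, $3\mu_{r-1}(z_r-u_r)$ is a subgradient of $H_{r-1}$ at $u_r$. Hence $\langle z_r-u_r,u_r-u_{r-1}\rangle\ge0$, which proves (a).

For (c), write $\rho_r=\rho_{\mu_r,c_r}(w)$ and note the identity

$$g_w/\mu_{r-1}+p_w-c_{r-1}=4(g_w/\mu_r+p_w-c_r)-3(p_w-z_r).$$

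By (3) and (a), $\|p_w-z_r\|\le\rho_r+e_r$. Thus $\rho_{r-1}\le7\rho_r+3e_r$, and iterating gives (c). ∎

### A.2 Proof of Proposition 1

Let $\tau=q^2\mu\le\lambda$ with $q\ge2$, and put $\nu=\tau-\mu\ge3\tau/4$. To approximate $u=P_\mu(c)$, start from $y_0=v_0=z$ and do the following for $t=1,2,\dots$

1. Set $s_t=\frac{t-1}{t+1}y_{t-1}+\frac2{t+1}v_{t-1}$.
2. Ask the query $\big((\mu c+\nu s_t)/\tau,\ s_t\big)$ and receive $(w_t,y_t)$.
3. Set $v_t=\mathrm{Proj}_{\mathcal X}\big(v_{t-1}-\frac t{2\nu}[\lambda(w_t-y_t)+\mu(y_t-c)]\big)$.

**Lemma 3** (Acceleration from answers). *Let $e=\|z-u\|$. If the first $t\ge1$ replies are $(\tau,\xi)$-answers, then*

$$\|v_t-u\|\le e+5t^2\xi,\qquad\|y_t-u\|\le\frac{2q}t(e+5t^2\xi)+\xi .$$

*Proof.* Let $H=F_c^\mu$, $p_t=p_{w_t}$ and $p_0=z$. The vector $h_t=g_{w_t}+\mu(p_t-c)$ is a subgradient of $H$ at $p_t$. Put $a_t=t/(2\nu)$ and $A_t=t(t+1)/(4\nu)$, so that $A_t=A_{t-1}+a_t$ and $\nu a_t^2\le A_t$. Define

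$$\Phi_t=2A_t(H(p_t)-H(u))+\|v_t-u\|^2,\qquad\bar s_t=\frac{A_{t-1}p_{t-1}+a_tv_{t-1}}{A_t}.$$

Let $\bar\Phi_t$ be $\Phi_t$ with $v_{t-1}-a_th_t$ in place of $v_t$. Apply the subgradient inequality at $p_t$ to $p_{t-1}$ and $u$, with weights $2A_{t-1}$ and $2a_t$. This gives

$$\begin{aligned}\bar\Phi_t-\Phi_{t-1}&\le2A_t\langle h_t,p_t-\bar s_t\rangle+a_t^2\|h_t\|^2\\&\le\nu A_t\big(\|h_t/\nu+p_t-\bar s_t\|^2-\|p_t-\bar s_t\|^2\big).\end{aligned}$$

The witness condition reads $\|h_t+\nu(p_t-s_t)\|\le\tau(\frac12\|p_t-s_t\|+\xi)$. Since $\tau/\nu\le4/3$ and $\|s_t-\bar s_t\|\le\xi$,

$$\|h_t/\nu+p_t-\bar s_t\|^2\le\big(\tfrac23\|p_t-\bar s_t\|+3\xi\big)^2\le\tfrac23\|p_t-\bar s_t\|^2+27\xi^2 .$$

Using $\nu A_t\le t^2/2$, we obtain $\sqrt{\bar\Phi_t}\le\sqrt{\Phi_{t-1}}+4t\xi$.

The bracket in step 3 differs from $h_t$ by at most $\lambda\|y_t-p_t\|\le\tau\xi$. Projection does not increase the distance to $u$. Therefore

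$$\sqrt{\Phi_t}\le\sqrt{\bar\Phi_t}+a_t\tau\xi\le\sqrt{\Phi_{t-1}}+5t\xi,$$

and so $\sqrt{\Phi_t}\le e+5t^2\xi$. This proves the first bound. The second follows from $\mu A_t\|p_t-u\|^2\le\Phi_t$, $\mu A_t\ge t^2/(4q^2)$ and $\|y_t-p_t\|\le\xi$. ∎

**The procedure Reduce.** Let $\tau=M^2\sigma=\mu_m$. For $r=0,\dots,m-1$, run the iteration above with parameter $\mu_r$, center $c_r$ and starting point $z_r$. Here $q=M2^{-r}$. Take $128q$ steps and let $z_{r+1}$ be the last $y_t$. Finally, ask the query $(c_m,z_m)$ and return the point $w$ from its reply. The number of queries is $\sum_{r<m}128M2^{-r}+1\le256M$.

**Accuracy.** Put $E=1281M^2\xi$. Lemmas 3 and 2(a) give $e_{r+1}\le e_r/64+E$, so

$$e_r\le64^{-r}e_0+2E.\tag{4}$$

Lemmas 1(b) and 2(a) give $\rho_{\mu_m,c_m}(w)\le e_m+2\xi$. By Lemma 2(c), (4) and $7^m\le M^3$,

$$\begin{aligned}\rho_{\sigma,c}(w)&\le2\cdot7^m\xi+2\sum_{r=1}^m7^re_r\\&\le\tfrac{14}{57}e_0+M^3\big(2\xi+\tfrac{14}3E\big)\le\tfrac14e_0+6000M^5\xi .\end{aligned}$$

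Since $6000\le\frac34\cdot2^{13}$, Lemma 1(a) proves property 2.

**Location of the queries.** We have $e_0\le2B$ and $2mE\le B/2$. By (4), the sum of $e_1,e_2,\dots$ over completed stages is at most $2B/63+B/2\le B$. Lemma 2(a) then gives $|u_r|,|z_r|\le2B$, and hence $|c_r|\le2B$.

Within stage $r$, we have $\|z_r-u_r\|\le2B$ and $5t^2\xi\le5\cdot2^{14}M^2\xi\le2B$. By Lemma 3, both $v_t$ and $y_t$ lie within $9MB$ of $u_r$, and so within $10MB$ of $x^\star$. Every query point of the stage is a convex combination of these points and $c_r$. The final query satisfies $|c_m|,|z_m|\le2B$. This proves property 1. ∎

### A.3 Proof of Proposition 2

Use the notation of Lemma 2 with $\sigma=\sigma_1$ and $M=2^m$, so that $\mu_m=\lambda$. For $r<m$, put $\nu_r=\lambda-\mu_r\ge3\lambda/4$.

**An oracle for $H_r$.** Up to a constant, $H_r+\frac{\nu_r}2\|\cdot-s\|^2$ equals $F_{s'}^\lambda$, where $s'=(\mu_rc_r+\nu_rs)/\lambda\in\mathcal X$. One call at $s'$ followed by one refinement satisfies Definition 1 with $1/64$ in place of $1/8$. Since $\lambda\le8\nu_r$ and $V^F\le V^{H_r}$, this implements ApproxProx for $H_r$ with parameter $\nu_r$.

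**The procedure.** Obtain $y$ by refining $\bar x$ at $(\sigma c+\nu_0z)/\lambda$ a total of $\Lambda$ times. For $r=0,\dots,m-1$, obtain $z_{r+1}$ from $I_r=2^{14}M2^{-r}$ iterations of RECAPP on $H_r$. Start at $y$ when $r=0$ and at $z_r$ otherwise. Return $w=c_m$. The expected number of calls is $O(M+\Lambda)$.

**Analysis.** By (1) and (2), the expected gap of $y$ is at most $2\lambda D^28^{-\Lambda}\le\lambda\zeta^2/2$. Comparing with $u_0$ gives

$$\mathbb E\big[H_0(y)-H_0(u_0)+\tfrac{\nu_0}2\|y-z\|^2\big]\le\tfrac{\nu_0}2e_0^2+\tfrac\lambda2\zeta^2 .$$

Since $\|y-u_0\|^2\le2\|y-z\|^2+2e_0^2$, it follows that

$$\mathbb E\big[H_0(y)-H_0(u_0)+\tfrac{\nu_0}2\|y-u_0\|^2\big]\le2\lambda(e_0+\zeta)^2 .$$

Let $G_r=H_{r-1}(z_r)-H_{r-1}(u_{r-1})$. Fact 1 gives $\mathbb EG_1\le2^{-25}\sigma(e_0+\zeta)^2$. For $r\ge1$, Fact 1, strong convexity and Lemma 2(b) give

$$\mathbb EG_{r+1}\le\frac4{I_r^2}\Big(1+\frac{\nu_r}{\mu_r}\Big)\mathbb EG_r=2^{-26}\,\mathbb EG_r .$$

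As $e_r^2\le2G_r/\sigma$, we get $\mathbb Ee_r\le2\cdot2^{-13r}(e_0+\zeta)$. Since $\rho_{\lambda,c_m}(c_m)=0$, Lemma 2(c) yields

$$\mathbb E\rho_{\sigma,c}(w)\le\frac6{2^{13}-7}(e_0+\zeta)\le2^{-10}(e_0+\zeta).$$

By Markov's inequality, Lemma 1(a) and $\zeta\le\xi_1$, the point $w$ is a $(\sigma_1,\xi_1)$-witness except with probability $2^{-8}$.

Finally, stop and return $x_0$ if the number of calls would exceed $2^8$ times the bound on its mean. This adds at most $2^{-8}$ to the failure probability. ∎

### A.4 Exponential moments

Condition on $x_0$ and a good anchor. For a procedure that makes $\mathcal N$ calls, define the *weight* of an event $A$ as $\mathbb E[2^{\beta\mathcal N}\mathbf 1_A]$. Weight is at least probability. When procedures run in sequence, weight bounds that hold for all their inputs multiply, by the tower property.

Call level $i$ *reliable* if, on every $i$-admissible query,

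- $\mathrm{Solve}_i$ has total weight at most $2^{K_i}$, and
- the event that its output is not a $(\sigma_i,\xi_i)$-witness has weight at most $2^{-K_i}$.

**Lemma 4** (Certification). *Suppose level $i$ is reliable and the query is $i$-admissible. Then $\mathrm{Certify}_i(c,z,k)$ terminates almost surely and has total weight at most $2^{2K_i+\beta k}$. The event that it does not return a $(\sigma_i,2\xi_i)$-answer has weight at most $2^{-k/2}$.*

*Proof.* Write $K=K_i$, $\xi=\xi_i$ and $b=\Lambda+K$. Since $\beta\le1/4$ and $K\ge4\beta\Lambda$, we have $\beta b\le K/2$.

*Step 1: One test.* Fix a candidate $w$ with $\|w-x_0\|\le D$, and imagine that refinement continues even after a rejection. Call $y_t$ *accurate* if $\|y_t-p_w\|\le2^{-t}\zeta$. By (1), (2), strong convexity and Markov's inequality,

$$\Pr(y_t\text{ is inaccurate})\le\frac{4D^2}{\zeta^2}\,8^{-b}\,2^{-t}\le4^{-K}2^{-b-t}.\tag{5}$$

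The function $\psi$ is $(\lambda/\sigma_i)$-Lipschitz, and $\lambda\zeta/\sigma_i\le\xi/4$. So if $y_t$ is accurate, then $\psi(y_t)$ is within $2^{-t}\xi/4$ of $\psi(p_w)$. This has three consequences.

- If $w$ is a $(\sigma_i,\xi)$-witness, then $\psi(p_w)\le\xi$. Rejection at $t=0$ then requires $y_0$ to be inaccurate.
- For any $w$, rejection at $t\ge1$ requires $y_{t-1}$ or $y_t$ to be inaccurate. Indeed, the threshold rises by $\frac342^{-t}\xi$, which is the sum of the two error bounds.
- If the test accepts and $y_k$ is accurate, then $\psi(p_w)\le2\xi$ and $(w,y_k)$ is a $(\sigma_i,2\xi)$-answer.

A test that stops at $t$ makes $b+t$ calls. By (5), rejection at some $t\ge1$ has weight at most

$$\sum_{t\ge1}3\cdot4^{-K}2^{-t/2}\le8\cdot4^{-K}.$$

Acceptance with inaccurate $y_k$ has weight at most $4^{-K}2^{-k/2}$.

By Lemma 1(c) with $B=2B_i$, every $(\sigma_i,\xi)$-witness lies within $31B_i\le D$ of $x_0$, so it passes the distance check. Rejection at that check or at $t=0$ therefore has weight at most $4^{-K}$ for a witness. For any other candidate it has weight at most $2^{\beta b}\le2^{K/2}$.

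*Step 2: One attempt.* Now include the call to $\mathrm{Solve}_i$. Since $K\ge6$, a rejected attempt has weight at most

$$2^K\cdot9\cdot4^{-K}+2^{-K}\cdot2^{K/2}\le\tfrac9{64}+\tfrac18<\tfrac12 .$$

An accepted attempt has weight at most $2^{K+\beta(b+k)}\le2^{3K/2+\beta k}$. An accepted attempt that does not give an answer has weight at most $2^{-K-k/2}$.

*Step 3: Retries.* The weight of $r$ consecutive rejections is at most $2^{-r}$. This gives almost sure termination. Summing over $r$ at most doubles the last two bounds of Step 2, which proves the lemma. ∎

**Lemma 5** (Reliability). *Every level in use is reliable.*

*Proof.* If the lowest level is 0, its solver makes no calls and never fails. If it is 1, then $\Lambda\le M$, so $\beta\mathcal N\le1$. By Proposition 2, the two weights are at most $2$ and $2^{-6}$, as required.

Suppose level $i$ is reliable. Let $Q=256M$ and $k=6K_{i+1}$, so that $\beta k\le2K_i$. The procedure $\mathrm{Solve}_{i+1}$ calls $\mathrm{Certify}_i$ at most $Q$ times. Every such call is on an $i$-admissible query, even after an incorrect reply. By Lemma 4, each has weight at most $2^{4K_i}$. The total weight is thus at most $2^{4QK_i}=2^{K_{i+1}}$.

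Apply Proposition 1 with $B=2B_{i+1}$ and $\xi=2\xi_i$. Its hypothesis holds because $2^{13}M^5\xi=\xi_{i+1}\le B$. While all replies are $(\sigma_i,2\xi_i)$-answers, the queries lie within $20MB_{i+1}+R\le B_i$ of $x_0$ and are admissible. If all replies are such answers, the output is a $(\sigma_{i+1},\xi_{i+1})$-witness.

Failure therefore requires an incorrect reply. A union bound over its position bounds the weight of failure by

$$Q\cdot2^{-k/2}\cdot2^{K_{i+1}}=Q\,2^{-2K_{i+1}}\le2^{-K_{i+1}}.\qquad∎$$

### A.5 Completing the proof

**Number of calls.** If $\Lambda\le M$, then

$$K_j/\beta=6C_0M(1024M)^{j-1}=2^{O(j)}M^j.$$

If $\Lambda>M$, then $M<\Lambda=O(j\log M)=O(j\sqrt M)$, so $\Lambda=O(j^2)$. In this case

$$K_j/\beta=O(M+\Lambda)(1024M)^j=2^{O(j)}M^j$$

as well. Step 2 of CAPP thus makes at most $2^{O(j)}T+O(T^{1/j}\ell)$ calls. Steps 1 and 4 add $O(\ell+\Lambda+\log(2+\Delta/(\lambda R^2)))$.

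**Success probability.** Each of the following events has probability at most $2^{-\ell}\le\delta/4$.

1. The anchor is not good.
2. The anchor is good, but the untruncated run of step 2 exceeds its allowance. Lemmas 4 and 5 give $\mathbb E2^{\beta\mathcal N}\le2^{2K_j+2\beta\ell}$, and Markov's inequality applies.
3. The anchor is good, but that run does not return a $(\sigma_j,R)$-witness. This is Lemma 4 with $k=2\ell$ and $2\xi_j=R$.
4. $\operatorname{gap}_w(x)>\lambda\zeta^2/2$. Step 3 ensures $\|w-x_0\|\le D$, so (1) and (2) give, unconditionally,

$$\mathbb E\operatorname{gap}_w(x)\le2\lambda D^28^{-\Lambda-\ell}\le2^{-\ell}\lambda\zeta^2/2.\tag{6}$$

Suppose none of them occurs. Lemma 1(c) with $B=R$ gives $|p_w|\le5R$, $\|g_w\|\le10\sigma_jR$ and $\|w-x_0\|\le16R$. In particular, step 3 keeps $w$. By the subgradient inequality,

$$\min_{\mathcal X}F_w^\lambda-F^\star\le\|g_w\|\,|p_w|+\frac{\|g_w\|^2}{2\lambda}\le100\,\sigma_jR^2 .\tag{7}$$

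We always have $F(x)\le\min_{\mathcal X}F_w^\lambda+\operatorname{gap}_w(x)$. The three high-probability claims now follow from $\zeta\le\sigma_jR/\lambda$ and $\sigma_j\le\epsilon/(128R^2)$.

**Expected error.** On every run $|w|\le17R$, so $\min_{\mathcal X}F_w^\lambda-F^\star\le145\lambda R^2$. Combining this with (6) and (7) gives

$$\mathbb EF(x)-F^\star\le101\,\sigma_jR^2+145\,\delta\lambda R^2\le\epsilon+145\,\delta\lambda R^2.\qquad∎$$

## B Proof of Theorem 2

**The confidence term.** Let $\mathcal X=[-R,R]$, $x_0=0$ and $F_\pm(x)=\frac\lambda2(x\mp R)^2$. For either sign, $\operatorname{gap}_s(y)=\lambda(y-p_s)^2$. Consider the oracle that returns $x_{\rm init}$ with probability $1/16$ and $p_s$ otherwise. It satisfies Definition 1.

With probability at least $16^{-N}$, every call returns $x_{\rm init}$. On this event the output has the same law for both signs. No point is $\epsilon$-optimal for both functions, so $2\delta\ge16^{-N}$. Hence $N=\Omega(\log(1/\delta))$.

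**The accuracy term.** We use the standard randomly rotated chain; see [7, 19]. Let $\mathcal X$ be the ball of radius $R$ around $x_0=0$. Put

$$m=\lfloor T/\sqrt{20}\rfloor,\qquad G=\frac{\lambda R}{10m^{3/2}},\qquad b=\frac{G^2}\lambda .$$

For uniformly random orthonormal vectors $u_1,\dots,u_m\in\mathbb R^d$, define

$$\Psi_t(y)=\max_{i\le t}\{G\langle u_i,y\rangle-5b(i-1)\},\qquad F_t(x)=\min_{y\in\mathbb R^d}\Big\{\Psi_t(y)+\frac\lambda2\|y-x\|^2\Big\},$$

and let $F=F_m$. This function is convex, $\lambda$-smooth and $G$-Lipschitz, and $\Psi_m-b/2\le F\le\Psi_m$. In particular, $F(0)-F^\star\le GR\le\lambda R^2$.

A projected gradient step $y\mapsto y^+$ on $F_s^\lambda$ with step size $1/(2\lambda)$ satisfies

$$\operatorname{gap}_s(y^+)+\lambda\|y^+-p_s\|^2\le\tfrac\lambda2\|y-p_s\|^2.$$

Four such steps from $x_{\rm init}$ therefore implement ApproxProx. Suppose $4N<m$. The method then uses fewer than $m$ gradients, all at points of $\mathcal X$. Pad the run with dummy queries and regard its output as query $m$.

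Suppose query $x_t$ satisfies $-b\le G\langle u_i,x_t\rangle\le b$ for all $i\ge t$. Then $\Psi_m=\Psi_t$ on the ball of radius $G/\lambda$ around $x_t$. This ball contains the minimizers that define $F_t(x_t)$ and $F(x_t)$, so $\nabla F(x_t)=\nabla F_t(x_t)$.

Consider a simulated run that answers query $t$ with $\nabla F_t$. There, $x_t$ depends only on $u_1,\dots,u_{t-1}$ and the method's random seed. Hence $\mathbb E\langle u_i,x_t\rangle^2\le R^2/(d-m)$ for $i\ge t$. For large $d$, Markov's inequality and a union bound show that the condition above holds for all $t\le m$ with probability at least $3/4$.

On that event the real and simulated runs agree, and

$$F(x_m)\ge-b-5b(m-1)-\tfrac b2>-5bm,\qquad F^\star\le\Psi_m\Big(-\frac R{\sqrt m}\sum_iu_i\Big)=-10bm .$$

The error exceeds $5bm=\lambda R^2/(20m^2)\ge\epsilon$. Some fixed choice of the vectors therefore makes the method fail with probability at least $3/4$, a contradiction. Hence $N\ge m/4=\Omega(T)$. Together with the confidence term, this proves the theorem. ∎
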